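# Learning Orthant Comparability with Few Directions: An Exact Proper–Improper Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan (2026) showed that comparability in a coordinate-reversed product order can be learned efficiently by an improper hypothesis, but not by a single order unless $\mathsf{RP}=\mathsf{NP}$. We determine how many orders an efficient learner must combine. For every sufficiently large $k$, intersections of $k$ comparability concepts attain error $8^{-k}$ in polynomial time, and arbitrary Boolean combinations attain error $1/(8^k+1)$. No smaller error is attainable in either case unless $\mathsf{RP}=\mathsf{NP}$. Thus, for small $\varepsilon$, exactly $\lceil\log_8(1/\varepsilon-1)\rceil$ directions are needed. One further direction gives the optimal sample complexity $O((d+\log(1/\delta))/\varepsilon)$. When negative examples have support at most three, the required number is smaller but still $\Theta(\log(1/\varepsilon))$. The learner rests on a sharp four-point inequality for Gaussian cross-polytope rounding.

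**Keywords:** comparability learning, improper learning, Gaussian rounding, hypergraph colouring, mistake bounds

## 1 Introduction

A proper learner explains comparability data by one product order. The closure learner consults every order that the positive data allow. We locate the point between these extremes at which learning becomes tractable.

A pair of distinct ordinal feature vectors is represented by the signs of its coordinate differences, a nonzero vector $z\in\{-1,0,1\}^d$ with support $S(z)$. A direction $\sigma\in\{\pm1\}^d$ makes the pair comparable, written $h_\sigma(z)=1$, when $z_i\sigma_i$ is constant on $S(z)$. Let $\mathcal C_d$ be the class of these concepts.

Pan (2026, Theorem 4.4 and Corollary 5.3) learns $\mathcal C_d$ improperly in polynomial time from $O((d+\log(1/\delta))/\varepsilon)$ examples, and proves that proper learning is hard even with negative supports of size three. That hardness result concerns one direction and an error tending to zero with the instance size.

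**Main result.** Let $K_s(\varepsilon)$ be the least $k$ for which error $\varepsilon$ is efficiently attainable by a Boolean function of $k$ members of $\mathcal C_d$, when negative supports have size at most $s$. Define $K_s^\wedge(\varepsilon)$ in the same way for intersections. If $\mathsf{RP}\ne\mathsf{NP}$, then for all sufficiently small $\varepsilon$ and all $4\le s\le\infty$,

$$K_s(\varepsilon)=\lceil\log_8(1/\varepsilon-1)\rceil,\qquad K_s^\wedge(\varepsilon)=\lceil\log_8(1/\varepsilon)\rceil .$$

This is the principal case of Theorem 5.5. Our results have four parts.

(i) *Exact thresholds.* For $k$ at least an absolute constant $k_0$, the errors $1/(8^k+1)$ and $8^{-k}$ are attained, and every smaller error is hard (Theorems 4.4 and 5.4).

(ii) *No statistical cost.* One direction beyond the minimum suffices to retain the sample complexity of closure (Corollary 4.5). The underlying online learner makes $O(8^{-k}T+d)$ expected mistakes in $T$ rounds (Theorem 4.2).

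(iii) *Support three.* In the regime of Pan's separation, $\Omega(\log(1/\varepsilon))$ directions are necessary, however they are combined. For small $\varepsilon$, $\lceil\log_{64}(1/\varepsilon)\rceil$ are sufficient.

(iv) *A four-point inequality.* Under three linear constraints on their correlations, four Gaussian vectors receive the same one of $q$ cross-polytope colours with probability at most $q^{-3}$, for large $q$ (Theorem 3.3). Equality holds for independent vectors.

**Scope.** All results concern realizable data, and the lower bounds fix $\varepsilon$ and let $d$ grow. We do not compute $k_0$, and our proof makes it large. For every $k\ge1$ we place the threshold for intersections between $8^{-k}$ and $4^{-k}$. In particular, proper learning is efficient at error $1/4$ and hard below $1/8$.

### 1.1 Earlier work and contribution boundaries

The model, its signed-component representation and the tractability of support two are due to Pan (2026). The passage from hard fitting to hard learning follows Pitt and Valiant (1988).

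Guruswami et al. (2002) related the covering of not-all-equal constraints by several assignments to hypergraph colouring. Their colouring hardness, and that of Dinur et al. (2005) for triples, readily imply that no fixed $k$ works for all accuracies. Our support-four lower bound uses the set-splitting test of Håstad (2001), and the required density estimate is essentially that of Holmerin (2002). We include a short proof but do not claim this estimate as new. The support-three bound is a quantitative variant of the argument of Khot and Saket (2014). It is the only place where we use the recent theorem of Fei et al. (2026).

The main new contribution is the matching algorithm. Its four-point constraints come from Karloff and Zwick (1997), who proved the corresponding bound $1/8$ for one random hyperplane. Rounding by a largest Gaussian is due to Frieze and Jerrum (1997), and its signed form is cross-polytope hashing (Andoni et al., 2015). Tail estimates such as Lemma 3.1 are standard in colouring algorithms (Karger et al., 1998), but they cannot give the exact value $q^{-3}$. Nakajima and Živný (2023) study the benefit of additional colours for graphs.

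For a single assignment, Brakensiek et al. (2021) show that clauses of lengths three and five together rule out a $7/8$-approximation for MAX NAE-SAT under the Unique Games Conjecture. With many assignments and a satisfiable formula, we resolve this conflict by giving different assignments different tasks.

Our matrix updates use the log-determinant potential (Davis et al., 2007; Christiano, 2014). The conversion to a PAC guarantee follows Littlestone (1989).

## 2 Preliminaries

Throughout, $d\ge2$. The letter $C$ denotes an absolute constant that may change between occurrences.

### 2.1 Directions as colours

**Definition 2.1 (Hypotheses with $k$ directions)** *Let $\mathcal C_d^{[k]}$ consist of the functions $F(h_{\sigma^1},\dots,h_{\sigma^k})$ with $F:\{0,1\}^k\to\{0,1\}$. Let $\mathcal C_d^{\wedge k}$ be the subclass in which $F$ is conjunction. A learner outputs $F$ and the directions. For fixed $k$ and $\varepsilon$, it is* efficient *if it runs in time polynomial in $d$ and $1/\delta$ and has error at most $\varepsilon$ with probability at least $1-\delta$.*

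Choosing $k$ directions amounts to assigning each coordinate a *colour* $c_i=(\sigma_i^1,\dots,\sigma_i^k)\in\{\pm1\}^k$. Their intersection accepts $z$ exactly when $z_ic_i$ is constant on $S(z)$.

### 2.2 Signed partitions

A *literal* is one of the vectors $\pm e_1,\dots,\pm e_d$. The literals $\pm e_j$ form an *axis*. A *signed partition* assigns a literal $\ell_i$ to each coordinate. It is *valid* for the target $\sigma$ if $\ell_i\cdot\sigma=\sigma_i$ for all $i$. The trivial partition $\ell_i=e_i$ is always valid. Put

$$\Lambda(z)=\{z_i\ell_i:i\in S(z)\}.$$

We colour literals so that opposite literals have opposite colours, and give coordinate $i$ the colour of $\ell_i$. The resulting intersection accepts $z$ exactly when $\Lambda(z)$ is monochromatic. Call $z$ *refuted* if $\Lambda(z)$ contains two opposite literals.

**Lemma 2.2 (Three kinds of example)** *Relative to a valid signed partition, each labelled example is of one of the following kinds.*

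*(a)* Decided: *it is refuted or $|\Lambda(z)|=1$. Every colouring classifies it correctly.*

*(b)* Merging: *it is not decided, and either it is positive or $|\Lambda(z)|=2$. It yields a valid partition using one axis fewer, in which refuted examples remain refuted.*

*(c)* Open: *it is negative, and $\Lambda(z)$ consists of $r\ge3$ literals on distinct axes.*

**Proof** By validity, $z$ is positive exactly when $u\cdot\sigma$ is constant over $u\in\Lambda(z)$. This gives (a). In (b), take two literals $u,u'\in\Lambda(z)$. The label determines a sign $a$ with $u\cdot\sigma=a\,u'\cdot\sigma$. Replace $\pm u$ by $\pm au'$ throughout the partition. All remaining examples satisfy (c). ∎

**Remark 2.3 (Closure as an intersection)** *Pan's closure predictor accepts $z$ when $|\Lambda(z)|=1$ in the partition generated by the positive sample. Giving all literals distinct colours represents it with $1+\lceil\log_2d\rceil$ directions. The number of directions used below is independent of $d$.*

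## 3 Gaussian rounding: a four-point inequality

Uniform random colours accept an open example with probability $2^{-k(r-1)}$. This is at most $8^{-k}$ except when $r=3$. We must therefore improve on triples without losing anything on quadruples.

### 3.1 Cross-polytope colours

Let $R=(\rho_{ij})$ be an $r\times r$ correlation matrix, let $n\ge2$, and put $q=2n$. Draw $X^1,\dots,X^n$ independently from $N(0,R)$. Give index $i$ the colour $(j,\operatorname{sgn}X_i^j)$, where $j$ maximises $|X_i^j|$. Let $p_q(R)$ be the probability that all $r$ colours agree. With $X\sim N(0,R)$, symmetry gives

$$p_q(R)=q\,\mathbb E\big[\mathbf 1[X>0]\,Q_R(X)^{n-1}\big],\qquad Q_R(x)=\mathbb P(|X_i|<x_i\text{ for all }i).\tag{1}$$

Write $\bar\Phi$ for the standard normal tail, $\varphi_R$ for the density of $N(0,R)$, and $\mathbf 1$ for the all-ones vector.

**Lemma 3.1 (Tail estimate)** *Fix $0<\kappa<\kappa_0$. For all sufficiently large $q$, the following holds uniformly in $R$. If some $w\ge0$ satisfies $2w^\top\mathbf 1-w^\top Rw\ge\kappa_0$, then $p_q(R)\le q^{1-\kappa}$.*

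**Proof** Choose $\gamma>0$ with $(1-\gamma)\kappa_0>\kappa$, and put $\tau=\sqrt{2(1-\gamma)\ln n}$. Then

$$\mathbb P(X\ge\tau\mathbf 1)\le\mathbb E e^{\tau w^\top(X-\tau\mathbf 1)}\le n^{-(1-\gamma)\kappa_0}.$$

If some $x_i<\tau$, then $Q_R(x)^{n-1}\le(1-2\bar\Phi(\tau))^{n-1}\le\exp(-n^{\gamma-o(1)})$. Substitute both estimates in (1). ∎

Define the *defect* $\operatorname{def}(R)$ as follows.

- For $r=3$, it is the positive part of $\rho_{12}+\rho_{13}+\rho_{23}+9/10$.
- For $r=4$, it is the largest positive part of $\sum_{i\in I,\,j\notin I}\rho_{ij}$ over two-element sets $I$.
- For $r\ge5$, it is zero.

**Lemma 3.2 (Row sums control correlations)** *Let $r=4$ and $\operatorname{def}(R)=0$. Put $v=(R-I)\mathbf 1$ and $\varrho^2=\sum_{i<j}\rho_{ij}^2$. Then $\mathbf 1^\top v\le0$ and $\|v\|^2\ge\frac23\varrho^2$.*

**Proof** Let $t_1=\rho_{12}+\rho_{34}$, $t_2=\rho_{13}+\rho_{24}$ and $t_3=\rho_{14}+\rho_{23}$. Let $t_1',t_2',t_3'$ be the corresponding differences. Zero defect says that $t_i+t_j\le0$ for $i\ne j$. Hence $t_0=-(t_1+t_2+t_3)\ge0$, and $\mathbf 1^\top v=-2t_0\le0$.

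Also $t_1+t_0=-(t_2+t_3)\ge0$ and $t_1-t_0=(t_1+t_2)+(t_1+t_3)\le0$. By symmetry, $|t_i|\le t_0$ for each $i$. Expanding $v$ in the Hadamard basis gives $\|v\|^2=t_0^2+\sum_{i=1}^3 t_i'^2$. Therefore $2\varrho^2=\sum_{i=1}^3(t_i^2+t_i'^2)\le3\|v\|^2$. ∎

**Theorem 3.3 (Collision bounds)** *For all sufficiently large even $q$, every correlation matrix of zero defect satisfies*

$$p_q(R)\le q^{-25/4}\quad(r=3),\qquad p_q(R)\le q^{-3}\quad(r=4).$$

**Proof** For $r=3$ we have $\mathbf 1^\top R\mathbf 1\le6/5$. Apply Lemma 3.1 with $w=\frac52\mathbf 1$, $\kappa_0=15/2$ and $\kappa=29/4$.

Let $r=4$, and let $\varrho_0\le1/10$ be an absolute constant, fixed below independently of $q$. The vector $w=\mathbf 1-v/4$ is nonnegative. Since $R\preceq4I$, Lemma 3.2 gives

$$2w^\top\mathbf 1-w^\top Rw=4-\mathbf 1^\top v+\tfrac12\|v\|^2-\tfrac1{16}v^\top Rv\ge4+\varrho^2/6.$$

Lemma 3.1 therefore settles the case $\varrho\ge\varrho_0$. Assume from now on that $\varrho<\varrho_0$, and put $E=R-I$.

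*Step 1: replacing $Q_R$ by $Q_I$.* Fix $x>0$, and let $x_*=\min_i x_i$ and $R_\theta=I+\theta E$ for $0\le\theta\le1$. The identity of Plackett (1954) reads

$$\partial_\theta\varphi_{R_\theta}=\sum_{i<j}\rho_{ij}\,\partial_i\partial_j\varphi_{R_\theta}.$$

The function $\partial_i\partial_j\varphi_I$ is odd in coordinate $i$. Its integral over the box $\prod_i(-x_i,x_i)$ vanishes, so $\partial_\theta Q_{R_\theta}(x)=0$ at $\theta=0$.

The second derivative of $Q_{R_\theta}(x)$ is a sum of terms $\rho_{ij}\rho_{i'j'}\int_{\rm box}\partial_i\partial_j\psi$, where $\psi=\partial_{i'}\partial_{j'}\varphi_{R_\theta}$. Since $\|E\|<1/5$, we have $|\psi(y)|\le Ce^{-0.4\|y\|^2}$. Integrating in $y_i$ and $y_j$ leaves four boundary terms, each at most $Ce^{-0.8x_*^2}$ in absolute value. Taylor's theorem yields

$$|Q_R(x)-Q_I(x)|\le C\varrho^2e^{-0.8x_*^2}.\tag{2}$$

Take $n$ large. If $x_*^2\ge\frac32\ln n$, then $Q_I(x)\ge1/2$, and (2) gives $Q_R(x)/Q_I(x)\le1+C\varrho^2n^{-6/5}$. Otherwise $Q_R(x)$ and $Q_I(x)$ are both at most $1-2\bar\Phi(x_*)\le1-n^{-4/5}$. By (2), their $(n-1)$st powers then differ by at most $C\varrho^2n\exp(-n^{1/6})$. In both cases,

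$$Q_R(x)^{n-1}\le e^{\varrho^2}Q_I(x)^{n-1}+\varrho^2q^{-4}.$$

Let $Y_1,\dots,Y_4$ be independent, each the maximum absolute value of $n$ independent standard normals. Their joint density is $q^4\varphi_IQ_I^{n-1}$ on the positive orthant. Thus (1) gives

$$q^3p_q(R)\le e^{\varrho^2}H+\varrho^2,\qquad H=\mathbb E\,\frac{\varphi_R(Y)}{\varphi_I(Y)}.\tag{3}$$

*Step 2: concentration of the maxima.* Define $\tau$ by $2n\bar\Phi(\tau)=1$, so that $\tau\to\infty$ with $n$. Put $Z_i=Y_i-\tau$. For $x,u\ge0$ we have $\bar\Phi(x+u)\le\bar\Phi(x)e^{-xu-u^2/2}$. Consequently,

$$\mathbb P(Z_i>u)\le e^{-\tau u-u^2/2}\quad(u\ge0),$$

$$\mathbb P(Z_i<-u)\le\exp\big(-e^{\tau u-u^2/2}\big)\le e^{-\tau u/2}\quad(0\le u\le\tau).$$

Also $Z_i\ge-\tau$. Hence $W_i=\tau|Z_i|+Z_i^2$ satisfies $\mathbb P(W_i>t)\le2e^{-t/4}$ for all $t\ge0$, uniformly in $n$. In particular, $\tau|\mathbb EZ_i|\le8$.

*Step 3: the likelihood ratio.* Put $B=R^{-1}-I=-E+ER^{-1}E$. By Lemma 3.2,

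$$\Delta:=\mathbf 1^\top B\mathbf 1=-\mathbf 1^\top v+v^\top R^{-1}v\ge\varrho^2/6.$$

Since $\operatorname{tr}R=4$, convexity of $t\mapsto1/t$ gives $\operatorname{tr}B\ge0$. The inequality $\ln(1+t)\ge t-t^2$, valid for $|t|\le1/2$, gives $(\det R)^{-1/2}\le e^{\varrho^2}$. Now

$$H=(\det R)^{-1/2}e^{-\tau^2\Delta/2}\,\mathbb Ee^{-U},\qquad U=\tau\mathbf 1^\top BZ+\tfrac12Z^\top BZ.$$

With $\mu=\mathbb EZ_1$, independence gives

$$\mathbb EU=(\tau\mu+\mu^2/2)\Delta+\tfrac12\operatorname{Var}(Z_1)\operatorname{tr}B\ge-8\Delta.$$

Moreover, $|U|\le C\varrho\sum_iW_i$. Fix $\varrho_0$ so that $C\varrho_0\le1/8$ for this constant. Step 2 then gives $\mathbb E[U^2e^{|U|}]=O(\varrho^2)$. Using $e^{-U}\le1-U+U^2e^{|U|}/2$, we obtain

$$H\le\exp\big(C\varrho^2-(\tau^2/2-8)\Delta\big)\le e^{-3\varrho^2}$$

for all large $n$. By (3), $q^3p_q(R)\le e^{-2\varrho^2}+\varrho^2\le1$. ∎

### 3.2 Combining Gaussian and uniform bits

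We treat three regimes together. Each has a target error $b$.

- **(A)** $k\ge1$ and $b=4^{-k}$.
- **(B)** $k\ge k_0$ and $b=8^{-k}$.
- **(C)** $k\ge k_0$ and $b=64^{-k}$, with negative supports at most three. Here only $r=3$ is considered.

**Proposition 3.4 (Rounding with defects)** *There are absolute constants $k_0,C_0\ge1$ with the following property. In each regime, a $d\times d$ correlation matrix $R\succeq I/20$ defines a random colouring of the literals by $\{\pm1\}^k$. Any $r\ge3$ literals $u_1,\dots,u_r$ on distinct axes are monochromatic with probability at most*

$$b\exp\big(C_0k\operatorname{def}(R')\big),\qquad R'=(u_i^\top Ru_j)_{i,j\le r}.$$

**Proof** Fix $q=2^m$ large enough for Theorem 3.3, and put $k_0=64m$. Identify the cross-polytope colours with $\{\pm1\}^m$ in a way that respects negation. Colour $e_1,\dots,e_d$ by concatenating $j$ independent cross-polytope colourings from $R$ and $k'=k-jm$ independent uniform bits per axis. The literals are monochromatic with probability

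$$p_q(R')^j\,2^{-k'(r-1)}.$$

Suppose first that the defect is zero. In (A), take $j=0$. In (C), take $j=\lfloor k/m\rfloor$, so that $\frac{25}4jm\ge6k$. In (B), take $j=\lfloor k/(4m)\rfloor\ge16$, so that $3jm\le k'\le\frac{13}4jm$. For $r=3$, $r=4$ and $r\ge5$, respectively, the negative binary logarithm of the probability is then at least

$$\tfrac{25}4jm+2k',\qquad3jm+3k',\qquad4k'.$$

Each of these is at least $3k$.

Now let $r\in\{3,4\}$ and $\xi=\operatorname{def}(R')>0$. Let $R^0$ be the correlation matrix with all off-diagonal entries $-2/5$ if $r=3$, and $-1/4$ if $r=4$. Then $(R'+4\xi R^0)/(1+4\xi)$ has zero defect, dominates $I/20$, and is entrywise within $8\xi$ of $R'$.

The function $p_q$ integrates a Gaussian density over a fixed set. It is therefore continuously differentiable at positive definite matrices, and Lipschitz on the compact convex set of correlation matrices dominating $I/20$. As $q$ is fixed, the bounds of Theorem 3.3 hold for $R'$ up to a factor $1+C_0\xi$. Raise this factor to the power $j\le k$. ∎

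For rational $R\succeq I/20$, finite-precision Gaussian sampling produces this colouring within total variation distance $\eta$, in time polynomial in $k$, the size of $R$ and $1/\eta$.

## 4 Learning with $k$ directions

### 4.1 The online predictor

The learner keeps a valid signed partition and a positive definite matrix $J$, initially $I$. Put $\theta=19/20$, $M=J^{-1}$ and $w_i=\max\{1,M_{ii}\}$. Define

$$R_{ii}=1,\qquad R_{ij}=\frac{\theta M_{ij}}{w_iw_j}\quad(i\ne j).$$

Since $M_{ii}/w_i^2\le1$, we have $R\succeq I/20$. In round $t$, the learner samples a colouring from Proposition 3.4, within total variation distance $t^{-2}$. It predicts with the corresponding member of $\mathcal C_d^{\wedge k}$.

After a merging example, it merges two axes as in Lemma 2.2. After an open example with literals $u_1,\dots,u_r$, where $r\in\{3,4\}$, it forms $N_{ij}=u_i^\top Mu_j$ and tests

$$N_{ii}\le1\ \ (i\le r),\qquad\sum_{i<j}N_{ij}\le-\theta\ \ (r=3),\qquad\sum_{i\in I,\,j\notin I}N_{ij}\le0\ \ (r=4,\ |I|=2).\tag{4}$$

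Let $\xi_t\ge0$ be the largest violation, and set $\xi_t=0$ in all other rounds. If $\xi_t\ge1/t$, write a most violated test as $\operatorname{tr}(AM)\le a$ with $A$ symmetric. Replace $J$ by $J+\omega A$, where $\omega$ is the largest power of two not exceeding $\xi_t/(64(1+\xi_t)^2)$.

The state depends only on the labelled examples, not on the random predictions.

**Lemma 4.1 (Total violation)** *On every realizable sequence, $J$ remains positive definite, round $t$ takes time polynomial in $d,k,t$, and*

$$\sum_t\min\{\xi_t,1\}^2=O(d).$$

*In an open round, the matrix $R'=(u_i^\top Ru_j)$ has defect at most $9\xi_t$.*

**Proof** For the target $\sigma$, put $M^*=\theta\sigma\sigma^\top+(1-\theta)I$. In an open round, the signs $x_i=u_i\cdot\sigma$ are not all equal. Thus $\sum_{i<j}x_ix_j=-1$ when $r=3$. When $r=4$, we have $(x_1+x_2)(x_3+x_4)\le0$, and likewise for the other splits. So $M^*$ passes every test in (4).

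Consider the potential

$$\Psi(J)=\operatorname{tr}(JM^*)-\ln\det(JM^*)-d\ge0.$$

Initially $\Psi\le d\ln20<3d$. In an update with violation $\xi$, put $B=M^{1/2}AM^{1/2}$. The matrix $A$ is supported on the $r$ axes involved, $\|A\|_F^2\le2$, and $\|N\|\le\operatorname{tr}N\le4(1+\xi)$. Hence $\|B\|_F^2\le32(1+\xi)^2$ and $\|\omega B\|\le1/2$. The updated matrix $M^{-1/2}(I+\omega B)M^{-1/2}$ is therefore positive definite.

Since $\operatorname{tr}B=a+\xi$, the potential changes by

$$\omega\operatorname{tr}(AM^*)-\ln\det(I+\omega B)\le-\omega\xi+32\omega^2(1+\xi)^2\le-\frac{\xi^2}{256(1+\xi)^2}.$$

Summing bounds the contribution of the update rounds by $O(d)$. The other rounds contribute at most $\sum_tt^{-2}$.

As $\Psi\le3d$, every eigenvalue of $JM^*$ is at least $e^{-3d-1}$. Thus $\xi_t\le e^{O(d)}$, and the entries of $J$ are dyadic numbers with $O(d+\log t)$ bits. This gives the running time.

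Finally, let $\bar w\in[1,1+\xi_t]$ be the geometric mean of the weights of the axes of $u_i$ and $u_j$, where $i\ne j$. Then $|N_{ij}|\le\bar w$, so

$$|R'_{ij}-\theta N_{ij}|\le\bar w-1/\bar w\le2\xi_t.$$

Together with (4) and $\theta^2\ge9/10$, this bounds the defect by $9\xi_t$. ∎

**Theorem 4.2 (Mistake bound)** *Start from any valid signed partition, in any of the three regimes. Let $p_t$ be the probability of a mistake in round $t$, and put $\beta_t=(p_t-b\,\mathbf 1[\text{round }t\text{ is open}])_+$. For every realizable sequence and $0<\lambda\le1$,*

$$\sum_{t\le T}\beta_t\le\lambda bT+O(d/\lambda).$$

*In particular, the expected number of mistakes is at most $(1+\lambda)bT+O(d/\lambda)$.*

**Proof** Decided rounds contribute nothing, and there are at most $d-1$ merging rounds. Sampling errors contribute at most $\sum_tt^{-2}<2$, so we may ignore them below.

In an open round, Proposition 3.4 and Lemma 4.1 give $p_t\le be^{C_1k\xi_t}$, where $C_1=9C_0$. Put $x=\min\{\xi_t,1\}$. If $C_1\xi_t\ge\ln2$, then $p_t\le1\le(C_1x/\ln2)^2$. Otherwise, Taylor's theorem and $b\le4^{-k}$ give

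$$p_t-b\le C_1kbx+\tfrac12C_1^2k^2\,2^kb\,x^2\le C_1kbx+C_1^2x^2.$$

Also $C_1kbx\le\lambda b+C_1^2k^2bx^2/(4\lambda)$ and $k^2b\le1$. In both cases $\beta_t\le\lambda b+O(x^2/\lambda)$. Sum using Lemma 4.1. ∎

### 4.2 A distribution-free guarantee at the threshold

**Lemma 4.3 (A short list of hypotheses)** *Let $b\le2\varepsilon$ and $0<\lambda\le1$. Start from a valid signed partition, and let $\nu$ be the probability of a negative example that it does not refute. From $O((d+\ln(1/\delta))/(\lambda^2\varepsilon))$ examples one can efficiently construct $O(\ln(4/\delta)/\lambda)$ members of $\mathcal C_d^{\wedge k}$. With probability at least $1-\delta/2$, one of them has risk at most $b\nu+\lambda\varepsilon$.*

**Proof** Run the online learner on $T$ independent examples. Let $\bar\beta_t$ be the expectation of $\beta_t$ given the earlier examples. The hypothesis sampled in round $t$ has expected risk at most $b\nu+\bar\beta_t$.

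Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{t'\le t}(\bar\beta_{t'}/2-\beta_{t'})$ is a supermartingale. With probability at least $1-\delta/4$, therefore,

$$\sum_{t\le T}\bar\beta_t\le2\sum_{t\le T}\beta_t+2\ln(4/\delta).$$

Apply Theorem 4.2 with $\lambda/16$, and take $T$ of the stated order. A hypothesis sampled from a uniformly chosen round then has expected risk at most $b\nu+\lambda\varepsilon/2$. By Markov's inequality, its risk is at most $b\nu+\lambda\varepsilon$ with probability at least $\lambda/6$. Draw $\lceil6\ln(4/\delta)/\lambda\rceil$ such hypotheses independently. ∎

**Theorem 4.4 (Efficient learning with $k$ directions)** *In any of the three regimes, put $\alpha=b$ for $\mathcal C_d^{\wedge k}$ and $\alpha=b/(1+b)$ for $\mathcal C_d^{[k]}$.*

*(a) If $\alpha\le(1-\gamma)\varepsilon$ with $\gamma>0$, then error $\varepsilon$ is attainable in the respective class from*

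$$O\!\left(\frac{d+\ln(1/(\gamma\delta))}{\gamma^2\varepsilon}\right)$$

*examples, in time polynomial in this number and $k$.*

*(b) Every error $\varepsilon\ge\alpha$, including $\varepsilon=\alpha$, is attainable in time polynomial in $d$, $k$, $1/\varepsilon$ and $\ln(1/\delta)$.*

**Proof** It suffices to construct a list containing a hypothesis of risk at most $(1-\lambda)\varepsilon$. Indeed, for a list of length $L$, take $O(\ln(4L/\delta)/(\lambda^2\varepsilon))$ fresh examples. By the multiplicative Chernoff bounds, with probability at least $1-\delta/2$ that hypothesis has empirical risk below $(1-\lambda/2)\varepsilon$, while every listed hypothesis of risk above $\varepsilon$ has empirical risk above this level. Return an empirical minimiser.

Let $\nu_0$ be the probability of a negative example. For $\mathcal C_d^{[k]}$, always add the constant hypothesis $0$, whose risk is $1-\nu_0$. For every $b'>0$,

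$$\min\{b'\nu_0,\,1-\nu_0\}\le\frac{b'}{1+b'}.\tag{5}$$

(a) Apply Lemma 4.3 to the trivial partition with $\lambda=\gamma/2$. Using (5) for $\mathcal C_d^{[k]}$, the list contains a hypothesis of risk at most $\alpha+\lambda\varepsilon\le(1-\lambda)\varepsilon$.

(b) Every negative example has coordinates $i<j$ with $z_i\sigma_i=-z_j\sigma_j\ne0$. Some fixed pair has this property on at least a $d^{-2}$ fraction of the negative mass. Setting $\ell_j=\sigma_i\sigma_je_i$ gives a valid partition that refutes all these examples.

Run Lemma 4.3 with $\lambda=1/(4d^2)$ for every pair and both signs, and take the union of the lists. Abandon any run that meets a contradictory label or exceeds the time bound for valid partitions. The correct guess produces risk at most $b'\nu_0+\lambda\varepsilon$, where $b'=(1-4\lambda)b$. This suffices for intersections. For $\mathcal C_d^{[k]}$, use (5) and $b'/(1+b')\le(1-2\lambda)\,b/(1+b)$. ∎

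**Corollary 4.5 (Optimal sample complexity)** *The class $\mathcal C_d$ is efficiently PAC-learnable from $O((d+\ln(1/\delta))/\varepsilon)$ examples by intersections of $\max\{k_0,\lceil\log_8(2/\varepsilon)\rceil\}$ of its members.*

**Proof** Take $\gamma=1/2$ in Theorem 4.4(a), regime (B). ∎

**Corollary 4.6 (Covering and colouring)** *Fix $k\ge k_0$. For a satisfiable not-all-equal formula with arbitrary clause lengths, one can find in randomised polynomial time $k$ assignments such that at most an $8^{-k}$ fraction of the clauses is violated by all of them. In particular, a two-colourable hypergraph can be coloured with $q=2^k$ colours so that at most a $q^{-3}$ fraction of its edges is monochromatic.*

**Proof** Discard tautological clauses, regard a uniformly random clause as a negative example, and apply Theorem 4.4(b). ∎

## 5 Negative examples: a support trichotomy

### 5.1 Hard distributions

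A *projection game* is a distribution on edges $(u,v,\pi)$ of a bipartite multigraph, where $\pi$ maps labels of $v$ to labels of $u$. Its *value* is the largest probability, over labellings, that $\pi$ maps the label of $v$ to that of $u$. It is *$\zeta$-smooth* if $\mathbb P(\pi(i)=\pi(j)\mid v)\le\zeta$ for every $v$ and all labels $i\ne j$.

**Theorem 5.1 (Known hardness of projection games)** *For every $\zeta>0$, it is NP-hard to distinguish value $1$ from value at most $\zeta$ for games with alphabets of constant size (Arora et al., 1998; Raz, 1998). This remains true when every projection is exactly four-to-one (Fei et al., 2026, Theorem 1.6).*

We may assume $\zeta$-smoothness in both statements, by the padding idea of Khot (2002). Replace $v$ by a tuple of $\lceil1/\zeta\rceil$ independent vertices. Form its neighbour by following a random edge in one uniformly chosen position, and use the identity projection in the other positions. Two distinct labels collide only if the chosen position is the sole position where they differ. Fixing the position and the other entries shows that the value does not increase. Perfect completeness and the four-to-one property are preserved.

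Both reductions have one coordinate $(v,y)$ for each vertex $v$ and each sign vector $y$ indexed by its labels. Let $\mu$ be the probability measure on coordinates that draws $v$ from its marginal and $y$ uniformly. For a set $A$ of coordinates, write $A_v(y)=\mathbf 1[(v,y)\in A]$ and $\mu_v=\mathbb E_yA_v(y)$. A labelling defines the direction $\sigma_{(v,y)}=y_{\operatorname{label}(v)}$.

Each test first draws $u$ from its marginal, and then two independent edges $(u,v,\pi)$ and $(u,w,\pi')$ at $u$. It outputs a random set $\mathcal E$ of coordinates, whose distribution is computable in polynomial time.

**Proposition 5.2 (Four queries; after Håstad and Holmerin)** *For every $\eta>0$, it is NP-hard to distinguish the following cases for a random set $\mathcal E$ of size at most four.*

*(a) Some direction is nonconstant on every possible $\mathcal E$.*

*(b) Every set $A$ satisfies $\mathbb P(\mathcal E\subseteq A)\ge\mu(A)^4-\eta$.*

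**Proof** Fix a rational $0<\xi<\min\{\eta/2,1/2\}$. Draw a uniform sign vector $f$ on the labels of $u$, and a uniform $y$ on those of $v$. If $f_{\pi(i)}=1$, put $y_i'=-y_i$. Otherwise put $y_i'=-y_i$ with probability $\xi$ and $y_i'=y_i$ with probability $1-\xi$, independently over $i$. Generate $x,x'$ for $w$ in the same way, using $-f$. Let

$$\mathcal E=\{(v,y),(v,y'),(w,x),(w,x')\}.$$

A satisfying labelling separates one of the two pairs, according to the value of $f$ at the label of $u$. This gives (a).

Suppose that the game has value at most $\zeta$. Put $m(1)=-1$, $m(-1)=1-2\xi$ and $\psi_{\pi,S}(f)=\prod_{i\in S}m(f_{\pi(i)})$. Fourier expansion gives

$$\mathbb P(\mathcal E\subseteq A)=\mathbb E\sum_{S,T}\hat A_v(S)^2\hat A_w(T)^2\;\mathbb E_f\big[\psi_{\pi,S}(f)\,\psi_{\pi',T}(-f)\big].$$

The Fourier weights have total mass at most one, and each inner expectation lies in $[-1,1]$. Choose an integer $D$ with $\big((1+(1-2\xi)^2)/2\big)^{D}\le\xi^2$. Then $|\pi(S)|\ge D$ implies $\|\psi_{\pi,S}\|_2\le\xi$. We discard two kinds of term.

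First, discard those with $|\pi(S)|<\min\{|S|,D\}$ or $|\pi'(T)|<\min\{|T|,D\}$. By smoothness, applied to fixed subsets of these sizes, their weight is at most $2D^2\zeta$.

Second, discard those with $|S|,|T|<D$ and $\pi(S)\cap\pi'(T)\ne\varnothing$. Their weight is at most $D^2\zeta$. To see this, label $v$ by a random element of a set $S$ drawn with probability $\hat A_v(S)^2$, and arbitrarily if no nonempty set is drawn. Label $u$ by projecting an independent such choice from a random neighbour. The expected value of this labelling is at least that weight divided by $D^2$.

In a remaining term with $|S|\ge D$ or $|T|\ge D$, the inner expectation is at least $-\xi$. In every other remaining term, both projections are injective on the sets and have disjoint images. The inner expectation is then $(-\xi)^{|S|+|T|}\ge-\xi$. The term $S=T=\varnothing$ contributes $\mathbb E\mu_v^2\mu_w^2\ge\mu(A)^4$, by Jensen's inequality. Hence

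$$\mathbb P(\mathcal E\subseteq A)\ge\mu(A)^4-\xi-3D^2\zeta.$$

Take $\zeta$ small. ∎

For triples we use three known facts. Consider $n$ independent copies of a pair of random variables on a fixed finite space, with maximal correlation at most $\rho<1$. Such a $\rho$ exists if the bipartite support graph is connected. Let $f$ and $G$ be $[0,1]$-valued functions of the first and second components. Let $T_{1-\gamma}$ average over resampling each copy independently with probability $\gamma$, and let $\operatorname{Inf}_a$ be the expected conditional variance in copy $a$.

**(F1)** Replacing $f$ by $T_{1-\gamma}f$ changes $\mathbb E[fG]$ by at most $\sup_j\rho^j(1-(1-\gamma)^j)\le\gamma/(1-\rho)$. This follows from the Efron–Stein decomposition (Mossel, 2010, Sections 2 and 6).

**(F2)** For $\rho$-correlated uniform sign vectors, or $\rho$-correlated Gaussians, events of probabilities $p,p'$ occur together with probability at least $(pp')^{1/(1-\rho)}$. This is reverse hypercontractivity (Borell, 1982; Mossel et al., 2006).

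**(F3)** For every $\xi>0$ there is $\tau>0$, independent of $n$, with the following property. If $\min\{\operatorname{Inf}_af,\operatorname{Inf}_aG\}\le\tau$ for all $a$, then

$$\mathbb E[fG]\ge(\mathbb Ef\cdot\mathbb EG)^{1/(1-\rho)}-\xi.$$

This is Mossel (2010, Theorem 1.14 and Proposition 1.15), followed by the Gaussian case of (F2).

**Proposition 5.3 (Three queries)** *There is an absolute constant $\kappa_3>1$ such that Proposition 5.2 holds for sets of size at most three, with $\mu(A)^{\kappa_3}$ in place of $\mu(A)^4$.*

**Proof** Use a smooth four-to-one game. Independently for each label $a$ of $u$, sample a block as follows. Draw $x$ uniformly on $\pi'^{-1}(a)$ and $y$ uniformly on $\pi^{-1}(a)$, and put $y'=-y$. If $x$ is constant on the block, with value $c$, then with probability $1/2$ choose a uniform $j\in\pi^{-1}(a)$ and overwrite $y_j=y_j'=-c$. Let

$$\mathcal E=\{(w,x),(v,y),(v,y')\}.$$

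Whenever $\pi'(i)=\pi(j)$, the signs $x_i,y_j,y_j'$ are not all equal. This proves completeness.

Each of $x,y,y'$ is uniform. Within a block, each has a connected support graph against the other two. For $x$, a pair $(y,-y)$ is adjacent to every value of $x$. For $y$, two values $y,\bar y$ differing only at $j$ are both adjacent to $(x,y')=(-y_j\mathbf 1,-\bar y)$. The case of $y'$ is symmetric. Let $\rho<1$ bound these three maximal correlations, and put $c_0=1/(1-\rho)$. These are absolute constants.

Suppose that the game has value at most $\zeta$. We may assume $\eta<1$. Put $\xi=\eta/3$ and $\gamma=\xi/(3c_0)$. With noise applied to whole blocks, let

$$f=T_{1-\gamma}A_w,\qquad g=T_{1-\gamma}A_v,\qquad G(y,y')=g(y)g(y').$$

Given the edges, three applications of (F1) show that $\mathcal E\subseteq A$ has probability at least $\mathbb E[fG]-\xi$.

*Common influences.* Put $I_v(j)=\sum_{S\ni j}(1-\gamma)^{|S|/2}\hat A_v(S)^2$, so that $\sum_jI_v(j)\le1/\gamma$. Since $|\pi(S)|\ge|S|/4$,

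$$\operatorname{Inf}_aG\le4\operatorname{Inf}_ag\le4\sum_{j\in\pi^{-1}(a)}I_v(j),\qquad\operatorname{Inf}_af\le\sum_{i\in\pi'^{-1}(a)}I_w(i).$$

Take $\tau$ from (F3). The lists $\{j:I_v(j)>\tau/16\}$ have size at most $D=16/(\gamma\tau)$ and do not depend on the edge. If the hypothesis of (F3) fails, the lists of $v$ and $w$ have intersecting projections. Random labelling from the lists, as in Proposition 5.2, shows that this happens with probability at most $D^2\zeta$.

*The mean of $G$.* Each position is overwritten with probability $1/64$, at most one is overwritten per block, and $y$ is independent of the set of overwritten positions. Hence

$$\mathbb EG=\sum_S\hat A_v(S)^2\,(-1)^{|S|}\prod_{a\in\pi(S)}(1-\gamma)^2\Big(1-\frac{|S\cap\pi^{-1}(a)|}{32}\Big).$$

Put $\beta=\frac{31}{32}(1-\gamma)^2$. The coefficient of $\hat A_v(S)^2$ has absolute value at most $\beta^{|S|/4}$, and equals $(-\beta)^{|S|}$ when $\pi$ is injective on $S$. By smoothness, its expected distance from $(-\beta)^{|S|}$ is at most $\zeta|S|^2(31/32)^{|S|/4}=O(\zeta)$. Applying (F2) to $A_v$ and its reflection gives

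$$\sum_S\hat A_v(S)^2(-\beta)^{|S|}\ge\mu_v^{2/(1-\beta)}\ge\mu_v^{64}.$$

The function $t\mapsto t^{c_0}$ is Lipschitz on $[0,1]$, so (F3) now yields

$$\mathbb P(\mathcal E\subseteq A)\ge\mathbb E\big[\mu_w^{c_0}\mu_v^{64c_0}\big]-2\xi-D^2\zeta-O(\zeta).$$

Given $u$, the vertices $v,w$ are independent and identically distributed. Jensen's inequality therefore bounds the expectation below by $\mu(A)^{65c_0}$. Take $\kappa_3=65c_0$ and $\zeta$ small. ∎

### 5.2 Consequences for learning

**Theorem 5.4 (Lower bounds for every $k$)** *Fix $k\ge1$. Let $b=8^{-k}$ for negative supports at most four, or $b=2^{-(\kappa_3-1)k}$ for negative supports at most three. Unless $\mathsf{RP}=\mathsf{NP}$, no efficient learner attains a fixed error below $b$ with $\mathcal C_d^{\wedge k}$, or below $b/(1+b)$ with $\mathcal C_d^{[k]}$.*

**Proof** Use Proposition 5.2 with $\kappa=4$, or Proposition 5.3 with $\kappa=\kappa_3$. Label the indicator vector of $\mathcal E$ negative. In case (a), this distribution is realizable.

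In case (b), any $k$ directions divide the coordinates into $2^k$ colour classes $A_c$. All $k$ concepts accept the example exactly when $\mathcal E$ lies in one class. By convexity, this has probability at least

$$\sum_c\big(\mu(A_c)^\kappa-\eta\big)\ge b-2^k\eta.$$

This bounds the error of every intersection.

For general $F$, give mass $\alpha=b/(1+b)$ to the positive example $e_1$, and mass $1-\alpha$ to the negative distribution. Every concept accepts $e_1$, so case (a) remains realizable. If $F(1,\dots,1)=0$, the error is at least $\alpha$. If $F(1,\dots,1)=1$, the error in case (b) is at least $(1-\alpha)(b-2^k\eta)\ge\alpha-2^k\eta$.

Given $\varepsilon$ below the relevant threshold, choose $\eta$ so that these errors exceed $\varepsilon$. Run the supposed learner with $\delta=1/4$, stopping it at its polynomial time bound. Compute the error of its output exactly, and accept if the output has the required form and error at most $\varepsilon$. This procedure never accepts in case (b). It accepts with probability at least $1/2$ in case (a), allowing for finite-precision sampling. Hence $\mathsf{RP}=\mathsf{NP}$. ∎

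**Theorem 5.5 (The number of directions)** *Assume $\mathsf{RP}\ne\mathsf{NP}$, and let $0<\varepsilon\le64^{-k_0}$.*

*(a) If $s\le2$, then $K_s(\varepsilon)=K_s^\wedge(\varepsilon)=1$.*

*(b) If $s=3$, then*

$$\frac{\log_2(1/\varepsilon-1)}{\kappa_3-1}\le K_3(\varepsilon)\le K_3^\wedge(\varepsilon)\le\lceil\log_{64}(1/\varepsilon)\rceil.$$

*(c) If $4\le s\le\infty$, then*

$$K_s(\varepsilon)=\lceil\log_8(1/\varepsilon-1)\rceil,\qquad K_s^\wedge(\varepsilon)=\lceil\log_8(1/\varepsilon)\rceil.$$

**Proof** Part (a) is Pan (2026, Corollary 5.3). The upper bounds in (b) and (c) are Theorem 4.4(b) in regimes (C) and (B), since the displayed ceilings are at least $k_0$. The lower bounds follow by solving the inequalities of Theorem 5.4 for $k$. ∎

## 6 Conclusion and open problems

The proper–improper separation for orthant comparability is the first case of an exact trade-off. From $k_0$ onwards, each further direction in an intersection divides the best efficiently attainable error by eight. A general combining rule improves $8^{-k}$ only to $1/(8^k+1)$, and negative supports larger than four add no difficulty.

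Three questions remain. What is the least $k_0$ for which the threshold formula holds? What is the leading constant in $K_3(\varepsilon)$? When $\varepsilon$ is polynomially small in $d$, does $\mathsf{RP}\ne\mathsf{NP}$ force $\Omega(\log d)$ directions, matching Remark 2.3?
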